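# Natural Policy Gradient for Linear Control: Guarantees for Non-Quadratic Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods find the optimal feedback gain of a linear system with quadratic cost, although the objective is non-convex in the gain. The known proofs need either a policy class that is closed under policy improvement or a cost that is convex in the stationary covariance. Both properties fail for general convex costs. We determine when the benign landscape survives. First, under Gaussian noise, every local minimum over stabilizing affine policies is global for every convex cost, and it is optimal among affine controllers with arbitrary memory. Second, for coercive costs, we prove global convergence of the natural and the ordinary policy gradient. With Gaussian exploration and non-redundant inputs, the rate is linear even if the cost is neither smooth nor strongly convex. Finally, we show that this property characterizes the Gaussian law: every other law of finite variance produces a spurious local minimum for some smooth, strongly convex cost.

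## 1 Introduction

Policy gradient methods tune a controller by local search on its long-run cost. Their main theoretical benchmark in continuous control is the linear quadratic regulator (LQR). Fazel, Ge, Kakade and Mesbahi [FGKM18] showed that the LQR objective satisfies a Polyak–Łojasiewicz (PL) inequality, so gradient descent and the natural policy gradient (NPG; [Kak01]) converge to the optimal gain.

Many costs are convex without being quadratic. Examples include fuel consumption, holding and backlog costs, soft constraints and tail risk. The optimal policy is then generally nonlinear, and one asks for the best *affine* controller. To the best of our knowledge, it has remained open whether local search finds it. Dynamic programming arguments do not apply, because improving an affine policy leaves the class. The usual convex reformulation in terms of the covariance $X$ does not apply either: already $\mathbb E|x|=\sqrt{2X/\pi}$ is concave in $X$.

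Sun, Fatkhullin and He [SFH25] met a similar obstacle when passing from conjugate to non-conjugate models in natural gradient variational inference. Their objective is a Gaussian expectation of a convex function. They bound its curvature in the Kullback–Leibler (KL) geometry with Stein's lemma, and they derive a PL inequality from its hidden convexity in a square root of the covariance.

We carry this idea to control, where the square root is the closed-loop impulse response. A new difficulty arises: the responses of static policies do not form a convex set, so hidden convexity in the sense of [FHH23] is unavailable. We overcome it with a projection onto static policies that increases no convex cost.

**Contributions.**

- **Hidden Convexity for All Convex Costs.** Under Gaussian noise there are no spurious local minima, and controller memory brings no benefit (Theorem 3.1).
- **Global Convergence.** We establish relative smoothness and PL inequalities. These give an $\mathcal O(1/T)$ rate (Theorem 4.1) and a linear rate that also covers piecewise linear costs (Theorem 4.2).
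- **Scope of the Guarantees.** The landscape result fails for every non-Gaussian noise law (Theorem 5.1). For squared-norm costs, the best static policy is within a polylogarithmic factor of the best nonlinear one (Theorem 5.2).

### 1.1 Related Work

Gradient dominance for LQR is developed in [FGKM18, FP21, MZSJ22]; see [HZL+23] for a survey. Bhandari and Russo [BR24] explain it through closure under policy improvement. Convex parameterizations and liftings [SF21, ZPT24] cover further criteria that admit a convex semidefinite reformulation. Our objectives need not have either structure.

General convex costs are standard in online control [ABH+19, AHS19]. Those works avoid optimizing over gains by using disturbance-action controllers with memory, a form of the system level parameterization [WMD19]. We use that parameterization only in the analysis.

Recovering a static gain from a stationary covariance is known from covariance control [HS87] and online LQR [CHK+18]. Convexity of Gaussian expectations in a covariance factor appears in [CB13, Dom20]. Our converse adapts the classical characterization of the normal law by linearity of regression [KLR73].

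## 2 Background

**Notation.** We write $|\cdot|$ for Euclidean and operator norms, $|\cdot|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product. For a random vector, $\|y\|_p=(\mathbb E|y|^p)^{1/p}$ and $\|y\|=\|y\|_2$. A stationary process written without a time index is evaluated at time $0$. We put $\hat x=(x,1)$.

### 2.1 Linear Systems and Affine Policies

The state $x_t\in\mathbb R^n$ and the input $u_t\in\mathbb R^m$ obey
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad w_t\sim\mathcal N(0,W),\qquad \mu:=\lambda_{\min}(W)>0. \tag{1}$$
A static policy $\theta=[K\;\,k]$ plays $u_t=\theta\hat x_t+e_t$, where $e_t\sim\mathcal N(0,\sigma^2I)$. All noise variables are independent. The exploration level $\sigma\ge0$ is fixed, and $\sigma=0$ gives deterministic policies.

Let $\mathcal K$ be the set of policies for which $A+BK$ has spectral radius less than one, and assume it is nonempty. Each $\theta\in\mathcal K$ has a stationary closed loop $z^\theta_t=(x_t,u_t)$. The cost $c:\mathbb R^{n+m}\to\mathbb R$ is convex with at most polynomial growth. We study
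$$J(\theta)=\mathbb E\,c(z^\theta),\qquad J^*=\inf_{\theta\in\mathcal K}J(\theta).$$

### 2.2 Closed-Loop Responses

Let $\mathcal Z$ be the set of processes
$$z_t=\bar z+(0,e_t)+\sum_{j\ge1}(\Phi_jw_{t-j}+\Psi_je_{t-j})$$
that have square-summable coefficients and satisfy (1). This is an affine space. It contains the closed loop of every stabilizing time-invariant affine controller with the same exploration noise, whatever its memory. The functional $\mathcal J(z)=\mathbb E\,c(z)$ is convex on $\mathcal Z$.

### 2.3 Natural Policy Gradient

For $\theta\in\mathcal K$, let $M_\theta=\mathbb E[\hat x\hat x^\top]$ under $z^\theta$, and define
$$\|\delta\|_\theta^2=\mathbb E|\delta\hat x|^2,\qquad N_\theta=\nabla J(\theta)M_\theta^{-1}.$$
If $\sigma>0$, then $\|\delta\|_\theta^2/(2\sigma^2)$ is the average KL divergence between the policies $\theta$ and $\theta+\delta$. The matrix $N_\theta$ is the natural gradient.

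## 3 Landscape Properties of Non-Quadratic Control

This section collects the properties of $J$ that drive convergence. Complete proofs are in Appendix A.

### 3.1 Hidden Convexity of the Control Objective

For $z=(x,u)\in\mathcal Z$, equation (1) gives $\operatorname{Cov}(x)\succeq W$. We may therefore regress the input on the state:
$$\Pi(z)=\mathbb E[u\hat x^\top]\,\mathbb E[\hat x\hat x^\top]^{-1}.$$

**Theorem 3.1 (Hidden Convexity).** *For all $z\in\mathcal Z$ and $\theta\in\mathcal K$,*
$$\Pi(z)\in\mathcal K,\qquad J(\Pi(z))\le\mathcal J(z),\qquad \Pi(z^\theta)=\theta. \tag{2}$$
*The smooth curve $\theta(s)=\Pi((1-s)z^\theta+sz)$ satisfies*
$$J(\theta(s))\le(1-s)J(\theta)+s\mathcal J(z),\qquad 0\le s\le1. \tag{3}$$
*Consequently, $J^*=\inf_{\mathcal Z}\mathcal J$, the sublevel sets of $J$ are path-connected, and every local minimum of $J$ is global.*

*Proof sketch.* The regression preserves the stationary mean and can only decrease the stationary covariance. For Gaussian laws, this cannot increase any convex expectation.

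**Remark.** The same proof applies to any convex functional of the random vector $z_0$ that depends only on its law. It may take the value $+\infty$, in which case we consider local minima of finite value. This includes the conditional value-at-risk of a convex cost, and chance constraints $\mathbb P(\langle a,z_0\rangle\le b)\ge p$ with $p\ge1/2$.

### 3.2 Relative Smoothness

For convergence rates we need the following assumption.

**Assumption 1.** The cost is coercive, and either (a) $\sigma>0$, or (b) $\nabla c$ is $\beta$-Lipschitz.

Case (a) requires no differentiability of $c$. Fix an initial policy $\theta_0\in\mathcal K$, let $\Omega=\{\theta\in\mathcal K:J(\theta)\le J(\theta_0)\}$, and set
$$R=\sup_{\theta\in\Omega}\|z^\theta\|,\qquad S=\frac{R^2}{\mu},\qquad \Gamma=1+2S|B|,\qquad \lambda=\frac{\min\{\sigma,\sqrt\mu\}}{3\sqrt S}.$$
A coercive convex cost satisfies $c(z)\ge a|z|-b$ for some $a>0$. Gaussian vectors satisfy $\|y\|\le\sqrt3\|y\|_1$. Hence $R\le\sqrt3(J(\theta_0)+b)/a$.

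Let $G$ be the supremum of $\|\nabla c(y)\|_4$ over Gaussian $y$ with $\|y\|\le2R$, using the largest subgradient where $c$ is not differentiable. Put $\ell=3G/\lambda$ in case (a) and $\ell=\beta$ in case (b).

**Theorem 3.2 (Relative Smoothness).** *Under Assumption 1, $J$ is differentiable on $\mathcal K$, and $\|N_\theta\|_\theta\le\Gamma G$ on $\Omega$. If $\theta\in\Omega$ and $\|\delta\|_\theta\le\sqrt\mu/(2\Gamma)$, then $\theta+\delta\in\mathcal K$ and*
$$\big|J(\theta+\delta)-J(\theta)-\langle\nabla J(\theta),\delta\rangle\big|\le\frac L2\|\delta\|_\theta^2,\qquad L=4\Gamma^2\Big(\ell+\frac G{\sqrt\mu}\Big).$$

### 3.3 Gradient Dominance

**Proposition 1.** *Under Assumption 1, for all $\theta\in\mathcal K$ and $z\in\mathcal Z$,*
$$J(\theta)-\mathcal J(z)\le\sqrt{1+|K|^2}\;\|z-z^\theta\|\;\|N_\theta\|_\theta. \tag{4}$$
*In particular, every stationary point is a global minimum.*

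A PL inequality requires curvature, which the noise itself can supply. For $\sigma>0$, define
$$h=\min\big\{\lambda_{\min}(\mathbb E\nabla^2c(y)):\ y\text{ Gaussian},\ \|y\|\le R,\ \operatorname{Cov}(y)\succeq\lambda^2I\big\},$$
where $\nabla^2c$ is the distributional Hessian.

**Proposition 2 (PL Inequality).** *Under Assumption 1, the inequality*
$$\|N_\theta\|_\theta^2\ge\frac{2\alpha}{S}\,(J(\theta)-J^*),\qquad\theta\in\Omega,$$
*holds in each of the following cases.*

1. *The cost is $\alpha$-strongly convex.*
2. *We have $\sigma>0$ and $B$ has full column rank. In this case $h>0$, and one may take*
$$\alpha=\frac{h^2\lambda^2}{5\ell R^2\kappa},\qquad \kappa=1+\frac{(1+|A|)^2}{\lambda_{\min}(B^\top B)}.$$

**Example 1.** Let $c(z)=\sum_i|z_i|$, let $\sigma>0$, and let $B$ have full column rank. Then $R\le\sqrt3J(\theta_0)$ and $G=\sqrt{n+m}$. The objective is relatively smooth and satisfies the PL inequality on $\Omega$, although $c$ is piecewise linear.

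## 4 Convergence of Natural Policy Gradient

We analyze the standard iteration
$$\text{NPG:}\qquad\theta_{i+1}=\theta_i-\tfrac1L\,N_{\theta_i}.$$
The map $\Pi$ plays no role in the algorithm. Proofs are in Appendix B.

### 4.1 Convergence for Convex Costs

**Theorem 4.1 (Convergence of NPG).** *Under Assumption 1, all iterates lie in $\Omega$, so they are stabilizing. For $T\ge1$,*
$$J(\theta_T)-J^*\le\frac{8LSR^2}{T}.$$

### 4.2 Fast Convergence

**Theorem 4.2 (Fast Convergence of NPG).** *In either case of Proposition 2,*
$$J(\theta_T)-J^*\le\exp\Big(-\frac{\alpha T}{SL}\Big)\,(J(\theta_0)-J^*).$$

**Corollary 4.3 (Ordinary Policy Gradient).** *Let $m_+=1+R^2$ and $m_-=\min\{\mu,1\}/(1+R)^2$. Both theorems hold for the iteration $\theta_{i+1}=\theta_i-\nabla J(\theta_i)/(Lm_+)$, with $L$ replaced by $Lm_+/m_-$ in the bounds.*

## 5 Scope of the Guarantees

We now examine the restrictions to Gaussian noise and to affine policies. Throughout this section $\sigma=0$. Proofs are in Appendix C.

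### 5.1 Gaussian Noise Is Necessary

The LQR objective depends on the noise only through its first two moments. For general convex costs the whole law matters.

**Theorem 5.1 (Characterization of Gaussian Noise).** *Let $\mathsf P$ be a law on $\mathbb R$ with mean zero and variance one. Consider systems driven by $w_t=D\xi_t$, where $D$ is invertible and all coordinates of all $\xi_t$ are independent with law $\mathsf P$. The following are equivalent.*

1. *The law $\mathsf P$ is Gaussian.*
2. *For every such system, and every smooth, strongly convex cost with bounded Hessian, every local minimum of $J$ is global.*

*If $\mathsf P$ is not Gaussian, there is a counterexample with three states and one input.*

### 5.2 Comparison with Nonlinear Policies

Let $J_{\rm all}$ be the infimum of $\limsup_T\frac1T\sum_{t<T}\mathbb E\,c(z_t)$ over all causal policies started from $x_0=0$. These policies may be nonlinear, time-varying and randomized.

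**Theorem 5.2.** *If $c$ is the square of a norm, then $J^*\le C\log^2(n+m)\,J_{\rm all}$, where $C$ is a universal constant.*

The factor does not depend on the dynamics, the noise covariance or the norm.

## 6 Limitations and Future Work

Our rates assume exact gradients, and we have not optimized the constants. For non-smooth costs they require $\sigma>0$, although Theorem 3.1 does not. The curvature $h$ can be very small when the cost is affine on the region that the closed loop typically visits. Theorem 4.1 is then the more informative bound. Finally, we assume full state observation and nondegenerate noise. Sample complexity bounds and output feedback are natural next steps.

## Appendix A: Missing Proofs in Section 3

We write $F=A+BK$. A *direction* is a difference $\Delta=(\Delta x,\Delta u)$ of two elements of $\mathcal Z$. Given $\theta$, we associate with it the process $v=\Delta u-K\Delta x$, so that
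$$\Delta x_{t+1}=F\Delta x_t+Bv_t. \tag{5}$$

### A.1 Proof of Theorem 3.1

Let $z\in\mathcal Z$ and $\theta=\Pi(z)$. Both $x_t$ and $u_t-e_t$ depend only on noise before time $t$. Hence
$$u_t=\theta\hat x_t+e_t+r_t,$$
where $r_t$ is centered and uncorrelated with $x_t$, $e_t$ and $w_t$. Put $X=\operatorname{Cov}(x)$ and $V=\operatorname{Cov}(r)$. Stationarity gives
$$\mathbb Ex=F\,\mathbb Ex+Bk,\qquad X=FXF^\top+W+B(\sigma^2I+V)B^\top.$$
Since $X\succ0$ and $X-FXF^\top\succ0$, Lyapunov's criterion shows that $\theta\in\mathcal K$.

The moments of $z^\theta$ satisfy the same equations with $V=0$. Thus $z$ and $z^\theta$ have the same mean, and their state covariances satisfy
$$X-X_\theta=\sum_{j\ge0}F^jBVB^\top(F^j)^\top\succeq0.$$
It follows that
$$\operatorname{Cov}(z)-\operatorname{Cov}(z^\theta)=\begin{bmatrix}I\\K\end{bmatrix}(X-X_\theta)\begin{bmatrix}I\\K\end{bmatrix}^\top+\begin{bmatrix}0&0\\0&V\end{bmatrix}\succeq0.$$
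Both vectors are Gaussian. Therefore $z_0$ has the law of $z_0^\theta\pm\zeta$, for an independent centered Gaussian $\zeta$ and either sign. Convexity gives
$$J(\theta)\le\tfrac12\mathbb E\,c(z_0^\theta+\zeta)+\tfrac12\mathbb E\,c(z_0^\theta-\zeta)=\mathcal J(z).$$
The identity $\Pi(z^\theta)=\theta$ holds for every $\theta\in\mathcal K$ because $\mathbb E[e\hat x^\top]=0$. This proves (2).

The curve $\theta(s)$ is rational in $s$ and has no real poles. Inequality (3) follows from (2) and convexity of $\mathcal J$. With $z=z^{\theta'}$, the curve joins $\theta$ to $\theta'$ inside any sublevel set containing both. If $J(\theta')<J(\theta)$, then $J(\theta(s))<J(\theta)$ for all $s\in(0,1]$, so $\theta$ is not a local minimum. ∎

### A.2 Auxiliary Lemmas

For jointly Gaussian $(y,\Delta)$ with $y$ nondegenerate, define
$$Q_y(\Delta)=\frac{d^2}{ds^2}\Big|_{s=0}\mathbb E\,c(y+s\Delta)=\mathbb E[\Delta^\top\nabla^2c(y)\Delta].$$
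This is a positive semidefinite quadratic form in $\Delta$. For non-smooth $c$, the Hessian is a positive semidefinite matrix-valued measure, integrated here against a polynomial times a Gaussian density. The identities below extend to that case by mollification, since $c$ has polynomial growth.

**Lemma A.1 (Stein Bound).** *If $\operatorname{Cov}(y)\succeq\lambda^2I$ with $\lambda>0$, then*
$$Q_y(\Delta)\le3\lambda^{-1}\|\nabla c(y)\|_4\|\Delta\|^2.$$

*Proof.* Write $y=\mathbb Ey+Cg$, where $C=\operatorname{Cov}(y)^{1/2}$ and $g$ is standard Gaussian. Write $\Delta=a+Ug$ with $a$ independent of $g$. Put $\eta=C^{-1}\Delta$ and $\varphi=\langle\nabla c(y),\Delta\rangle$. Then
$$\langle\nabla_g\varphi,\eta\rangle=\Delta^\top\nabla^2c(y)\Delta+\langle\nabla c(y),U\eta\rangle.$$
Gaussian integration by parts in $g$ yields
$$Q_y(\Delta)=\mathbb E\big[\varphi\,(\langle\eta,g\rangle-\operatorname{tr}C^{-1}U)\big]-\mathbb E\langle\nabla c(y),U\eta\rangle.$$
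We bound the factors as follows:

- $\mathbb E(\langle\eta,g\rangle-\operatorname{tr}C^{-1}U)^2\le\|C^{-1}a\|^2+2|C^{-1}U|_F^2\le2\|\eta\|^2$;
- $\|\eta\|\le\|\Delta\|/\lambda$ and $|U|\le\|\Delta\|$;
- $\|\varphi\|\le\|\nabla c(y)\|_4\|\Delta\|_4\le3^{1/4}\|\nabla c(y)\|_4\|\Delta\|$.

The claim follows from Cauchy–Schwarz, since $3^{1/4}\sqrt2+1<3$. ∎

**Lemma A.2 (Gradient Identity).** *Under Assumption 1, $J$ is differentiable. For every $\theta\in\mathcal K$ and every direction $\Delta$,*
$$\mathbb E\langle\nabla c(z^\theta),\Delta\rangle=\mathbb E\langle N_\theta\hat x,v\rangle, \tag{6}$$
*where $x$ is the state of $z^\theta$.*

*Proof.* As $\|\Delta\|\to0$,
$$\mathcal J(z^\theta+\Delta)=J(\theta)+\mathbb E\langle\nabla c(z^\theta),\Delta\rangle+\mathcal O(\|\Delta\|^2).$$
In case (b) this follows from smoothness of $c$. In case (a) it follows from Lemma A.1, because $z_0^\theta$ is nondegenerate. The map $\theta\mapsto z_0^\theta\in L^2$ is smooth, since its defining series and their derivatives converge geometrically, locally uniformly in $\theta$. Hence $J$ is differentiable.

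Let $(x^s,u^s)=z^\theta+s\Delta$, which lies in $\mathcal Z$ for every real $s$. Since $u^s=\theta\hat x^s+e+sv$,
$$\Pi(z^\theta+s\Delta)=\theta+s\,\mathbb E[v\hat x^\top]M_\theta^{-1}+\mathcal O(s^2).$$
By (2), the function $s\mapsto\mathcal J(z^\theta+s\Delta)-J(\Pi(z^\theta+s\Delta))$ is nonnegative and vanishes at $0$. Its derivative at $0$ is therefore zero, which is (6). ∎

**Lemma A.3 (Bounds on the Sublevel Set).** *Let $\theta\in\Omega$.*

1. *We have $1+|K|^2\le S$.*
2. *Every direction satisfies $\|\Delta\|\le\Gamma\|v\|$.*
3. *Every gain $K'$ with $|K'-K|\le1/(2\Gamma)$ is stabilizing.*
4. *Let $\theta'\in\mathcal K$ with $|K'|\le\sqrt S+1$, and let $y=(1-s)z_0^\theta+sz_0^{\theta'}$ with $s\in[0,1]$. Then $y=y^\circ+\zeta$, where $\zeta$ is linear in $(w_{-1},e_0)$, the vector $y^\circ$ depends only on the other noise variables, and $\operatorname{Cov}(\zeta)\succeq\lambda^2I$.*

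*Proof.* Let $P$ solve $P=F^\top PF+I+K^\top K$. Then
$$\mu\operatorname{tr}P\le\operatorname{tr}(PW)\le\operatorname{tr}\operatorname{Cov}(z^\theta)\le R^2.$$
Thus $I+K^\top K\preceq P\preceq SI$, which proves item 1.

For a nonzero random or deterministic vector $\xi$, write $\|\xi\|_P=\|P^{1/2}\xi\|$ and $q=\|(\xi,K\xi)\|$. Since $\|\xi\|_P\le\sqrt S\,q$,
$$\|F\xi\|_P=\sqrt{\|\xi\|_P^2-q^2}\le\|\xi\|_P-\frac{q^2}{2\|\xi\|_P}\le\|\xi\|_P-\frac q{2\sqrt S}. \tag{7}$$
By (5) and stationarity,
$$\|\Delta x\|_P\le\|F\Delta x\|_P+\sqrt S\,|B|\,\|v\|.$$
Together with (7), this gives $\|(\Delta x,K\Delta x)\|\le2S|B|\|v\|$. Item 2 follows because $\Delta=(\Delta x,K\Delta x)+(0,v)$.

In item 3 we have $|B||K'-K|\le1/(4S)$. Then (7) gives, for deterministic $\xi\neq0$,
$$\|(A+BK')\xi\|_P\le\|\xi\|_P-\frac{|\xi|}{4\sqrt S}.$$
So $A+BK'$ is a strict contraction in the norm $\|\cdot\|_P$.

For item 4, take $\zeta=(w_{-1},K_sw_{-1}+e_0)$ with $K_s=(1-s)K+sK'$. The inverse of the linear map $(w_{-1},e_0)\mapsto\zeta$ has norm at most $1+|K_s|\le3\sqrt S$. The covariance bound follows. ∎

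### A.3 Proof of Theorem 3.2

Differentiability is part of Lemma A.2. Put $\nu=\|N_\theta\|_\theta$. Take $v_t=N_\theta\hat x_t$, let $\Delta x$ be the stationary solution of (5), and set $\Delta u=K\Delta x+v$. This defines a direction. By (6) and Lemma A.3,
$$\nu^2=\mathbb E\langle\nabla c(z^\theta),\Delta\rangle\le G\Gamma\nu,$$
so $\nu\le\Gamma G$.

Now let $r=\|\delta\|_\theta\le\sqrt\mu/(2\Gamma)$, and let $\delta_K$ be the gain part of $\delta$. Since $\operatorname{Cov}(x)\succeq\mu I$, we have $|\delta_K|\le r/\sqrt\mu\le1/(2\Gamma)$. Thus $\theta+\delta\in\mathcal K$.

The direction $\Delta=z^{\theta+\delta}-z^\theta$ has $v=\delta\hat x+\delta_K\Delta x$. By Lemma A.3, $\|v\|\le r+\|v\|/2$, and therefore
$$\|\Delta\|\le2\Gamma r\le\sqrt\mu\le R.$$
Every point of the segment from $z^\theta$ to $z^{\theta+\delta}$ has norm at most $2R$ and covariance at least $\lambda^2I$. Lemma A.1 in case (a), or smoothness of $c$ in case (b), gives
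$$0\le J(\theta+\delta)-J(\theta)-\mathbb E\langle\nabla c(z^\theta),\Delta\rangle\le\tfrac\ell2\|\Delta\|^2\le2\ell\Gamma^2r^2.$$
Finally, (6) gives
$$\big|\mathbb E\langle\nabla c(z^\theta),\Delta\rangle-\langle\nabla J(\theta),\delta\rangle\big|=\big|\mathbb E\langle N_\theta\hat x,\delta_K\Delta x\rangle\big|\le\Gamma G\cdot\frac r{\sqrt\mu}\cdot2\Gamma r.$$
Adding the two bounds completes the proof. ∎

### A.4 Proofs of Propositions 1 and 2

Let $\Delta=z-z^\theta$. Suppose that, for some $\alpha\ge0$,
$$\mathcal J(z)\ge J(\theta)+\mathbb E\langle\nabla c(z^\theta),\Delta\rangle+\tfrac\alpha2\|\Delta\|^2. \tag{8}$$
Since $\|v\|\le\sqrt{1+|K|^2}\,\|\Delta\|$, identity (6) implies
$$J(\theta)-\mathcal J(z)\le\sqrt{1+|K|^2}\,\|N_\theta\|_\theta\|\Delta\|-\tfrac\alpha2\|\Delta\|^2. \tag{9}$$
Convexity gives (8) with $\alpha=0$, which proves Proposition 1.

For $\alpha>0$ and $\theta\in\Omega$, the right side of (9) is at most $S\|N_\theta\|_\theta^2/(2\alpha)$. To prove Proposition 2, it therefore suffices to verify (8) for $z=z^{\theta'}$ with $\theta'\in\Omega$. This is immediate in case 1. We treat case 2 in three steps.

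**Step 1: $h>0$.** Suppose that $a^\top\mathbb E[\nabla^2c(y)]a=0$ for some $a\ne0$ and some nondegenerate Gaussian $y$. Then the nonnegative measure $a^\top\nabla^2c\,a$ vanishes. So $c$ is affine along every line parallel to $a$, contradicting coercivity. The matrix $\mathbb E\nabla^2c(y)$ is continuous in the mean and covariance, and these range over a compact set in the definition of $h$. Hence $h>0$.

**Step 2: the fluctuation of $\Delta$.** Fix $y=z_0^\theta+s\Delta_0$ with $s\in[0,1]$, and write $\mathsf V(\cdot)=\operatorname{tr}\operatorname{Cov}(\cdot)$. The residual $\Delta-\mathbb E[\Delta\mid y]$ is centered and independent of $y$. Therefore
$$Q_y(\Delta)\ge h\operatorname{tr}\operatorname{Cov}(\Delta x\mid y).$$

Decompose $y=y^\circ+\zeta$ as in Lemma A.3. Since $\operatorname{Cov}(y)\preceq R^2I$,
$$\operatorname{Cov}(y^\circ)\preceq(1-\lambda^2/R^2)\operatorname{Cov}(y).$$
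The vector $\Delta x_0=A\Delta x_{-1}+B\Delta u_{-1}$ is independent of $\zeta$. For each coordinate $j$ and each vector $a$, Cauchy–Schwarz thus gives
$$\operatorname{Cov}(\Delta x^{(j)},a^\top y)^2=\operatorname{Cov}(\Delta x^{(j)},a^\top y^\circ)^2\le\Big(1-\frac{\lambda^2}{R^2}\Big)\operatorname{Var}(\Delta x^{(j)})\operatorname{Var}(a^\top y).$$
Consequently, $\operatorname{tr}\operatorname{Cov}(\Delta x\mid y)\ge(\lambda^2/R^2)\,\mathsf V(\Delta x)$.

The identity $B\Delta u_0=\Delta x_1-A\Delta x_0$ and stationarity give $\mathsf V(\Delta)\le\kappa\,\mathsf V(\Delta x)$. We conclude that
$$Q_y(\Delta)\ge h_1\mathsf V(\Delta),\qquad h_1=\frac{h\lambda^2}{R^2\kappa}.$$

**Step 3: the mean of $\Delta$.** Since $Q_y$ is positive semidefinite, Lemma A.1 gives
$$h|\mathbb E\Delta|^2\le Q_y(\mathbb E\Delta)\le2Q_y(\Delta)+2Q_y(\Delta-\mathbb E\Delta)\le2Q_y(\Delta)+2\ell\,\mathsf V(\Delta).$$
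Lemma A.1 applied to constant vectors shows that $h_1\le h\le\ell$. Hence
$$\|\Delta\|^2=\mathsf V(\Delta)+|\mathbb E\Delta|^2\le\Big(\frac1{h_1}+\frac2h+\frac{2\ell}{hh_1}\Big)Q_y(\Delta)\le\frac{5\ell}{hh_1}Q_y(\Delta).$$
Thus $Q_y(\Delta)\ge\alpha\|\Delta\|^2$ along the whole segment. Integrating twice proves (8). ∎

## Appendix B: Missing Proofs in Section 4

**Proofs of Theorems 4.1 and 4.2.** Let $\theta_i\in\Omega$ and $\nu_i=\|N_{\theta_i}\|_{\theta_i}$. The step has length
$$\nu_i/L\le\Gamma G/L\le\sqrt\mu/(4\Gamma).$$
Theorem 3.2 therefore applies and gives
$$J(\theta_{i+1})\le J(\theta_i)-\frac{\nu_i^2}{2L}. \tag{10}$$
By induction, all iterates lie in $\Omega$. Put $\varepsilon_i=J(\theta_i)-J^*$.

Apply (4) to a minimizing sequence in $\Omega$ to get $\varepsilon_i\le2R\sqrt S\,\nu_i$. Then (10) yields
$$\varepsilon_{i+1}\le\varepsilon_i-\frac{\varepsilon_i^2}{8LSR^2}.$$
As long as the gap is positive, $1/\varepsilon_i$ increases by at least $1/(8LSR^2)$ per step. This proves Theorem 4.1.

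Proposition 2 and (10) give $\varepsilon_{i+1}\le(1-\alpha/(SL))\varepsilon_i$, which proves Theorem 4.2. ∎

**Proof of Corollary 4.3.** On $\Omega$ we have $\operatorname{tr}M_\theta\le m_+$. Moreover,
$$M_\theta=U\begin{bmatrix}\operatorname{Cov}(x)&0\\0&1\end{bmatrix}U^\top,\qquad U=\begin{bmatrix}I&\mathbb Ex\\0&1\end{bmatrix},\qquad |U^{-1}|\le1+R.$$
Thus $m_-I\preceq M_\theta\preceq m_+I$, and so $m_-\nu^2\le|\nabla J|_F^2\le m_+\nu^2$, where $\nu=\|N_\theta\|_\theta$.

The step $\delta=-\nabla J/(Lm_+)$ satisfies
$$\|\delta\|_\theta^2\le\frac{|\nabla J|_F^2}{L^2m_+}\le\frac{\nu^2}{L^2}.$$
By Theorem 3.2, it decreases $J$ by at least $|\nabla J|_F^2/(2Lm_+)\ge m_-\nu^2/(2Lm_+)$. This is (10) with the stated replacement, and the preceding proof applies. ∎

## Appendix C: Missing Proofs in Section 5

### C.1 Proof of Theorem 5.1

Theorem 3.1 shows that statement 1 implies statement 2. For the converse, suppose that $\mathsf P$ is not Gaussian.

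**Step 1: isolating one noise component.** Let $\xi,\xi',\xi''$ be independent with law $\mathsf P$. Fix $\epsilon\in(0,1)$ and put $\tau=\epsilon\xi+\xi'+\xi''$. We claim that some finite real linear combination $f$ of sines and cosines satisfies
$$\mathbb Ef(\tau)=0,\qquad\mathbb E[f(\tau)\xi]=1,\qquad\mathbb E[f(\tau)\xi']=\mathbb E[f(\tau)\xi'']=0. \tag{11}$$

The last two expectations agree by symmetry. It therefore suffices to show that the linear map $f\mapsto\mathbb E[f(\tau)(1,\xi,\xi')]$ is onto $\mathbb R^3$. If it is not, some nonzero $(a_0,a_1,a_2)$ satisfies
$$\mathbb E[(a_0+a_1\xi+a_2\xi')e^{i\omega\tau}]=0\qquad\text{for all }\omega\in\mathbb R.$$
The value and the derivative at $\omega=0$ give $a_0=0$ and $a_2=-\epsilon a_1$.

Let $\varphi$ be the characteristic function of $\mathsf P$, and put $\psi=\varphi'/\varphi$ on an interval around zero where $\varphi\neq0$. The displayed identity becomes $\psi(\epsilon\omega)=\epsilon\psi(\omega)$. Iterating gives
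$$\psi(\omega)=\lim_{j\to\infty}\epsilon^{-j}\psi(\epsilon^j\omega)=\psi'(0)\,\omega=-\omega.$$
Hence $\varphi(\omega)=e^{-\omega^2/2}$ near zero. Then $\mathsf P$ has the Gaussian moments and is Gaussian, a contradiction. This proves (11).

**Step 2: the system.** Take the state $(p,q,\tau)$ with dynamics
$$p_{t+1}=u_t+\xi_t,\qquad q_{t+1}=\epsilon\xi_t+\xi'_t,\qquad\tau_{t+1}=q_t+\xi''_t.$$
The noise matrix $D$ is triangular with unit diagonal. The policy $u=\rho p+aq+b\tau+k$ is stabilizing exactly when $|\rho|<1$. In stationarity,
$$\tau_t=\epsilon\xi_{t-2}+\xi'_{t-2}+\xi''_{t-1},$$
$$u_t=\rho u_{t-1}+(\rho+a\epsilon)\xi_{t-1}+a\xi'_{t-1}+b\tau_t+k.$$
By (11) and independence, $\mathbb E[f(\tau_t)u_t]$ equals the coefficient of $\xi_{t-2}$ in $u_t$. Thus
$$\mathbb E[f(\tau)u]=\rho^2+\epsilon(a\rho+b). \tag{12}$$

**Step 3: two wells of different depth.** For $\epsilon\in[0,1)$, define
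$$j_\epsilon(\rho,a,b,k)=\tfrac12\mathbb E(p^2+pu+u^2)-8\big(\rho^2+\epsilon(a\rho+b)\big).$$
This function does not involve $f$. It is jointly continuous in $\epsilon$ and the stabilizing policy.

At $\epsilon=0$, split $(p,u)$ into the centered part driven by $\xi$ and the independent remainder. This gives
$$j_0=\phi(\rho)+r_\rho(a,b,k),\qquad\phi(\rho)=\frac{1+\rho+\rho^2}{2(1-\rho^2)}-8\rho^2.$$
The form $p^2+pu+u^2$ is positive definite. Hence $r_\rho\ge0$, with equality exactly when $a=b=k=0$. Direct evaluation shows that
$$\phi(0)>0,\qquad\phi(0.9)>0,\qquad\phi(1/2)<0,\qquad\phi(-\rho)<\phi(\rho)\quad(0<\rho<1).$$

Let $\mathcal U=[0,0.9]\times[-1,1]^3$, let $\rho_*$ minimize $\phi$ on $[0,0.9]$, and put $\theta_-=(-\rho_*,0,0,0)$. Then
$$j_0(\theta_-)<\min_{\mathcal U}j_0<\min_{\partial\mathcal U}j_0. \tag{13}$$
These inequalities survive all sufficiently small uniform perturbations on $\mathcal U\cup\{\theta_-\}$. Fix $\epsilon>0$ so that $j_\epsilon$ satisfies them, and then choose $f$ as in (11).

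**Step 4: the convex cost.** Define
$$c(p,q,\tau,u)=\tfrac12(p^2+pu+u^2+q^2)+M\tau^2-8f(\tau)\,\Lambda\tanh(u/\Lambda).$$
The laws of $q$ and $\tau$ do not depend on the policy. We also have $|u-\Lambda\tanh(u/\Lambda)|\le u^2/\Lambda$. By (12), uniformly on $\mathcal U\cup\{\theta_-\}$,
$$J=j_\epsilon+\text{constant}+\mathcal O(1/\Lambda),$$
and $M$ affects only the constant.

Choose $\Lambda\ge32\sup|f|$ so large that $J$ satisfies (13). The Hessian of $c$ in the variables $(p,q,u)$ is then at least $I/4$. Its entries involving $\tau$ are bounded independently of $M$, apart from the diagonal term $2M$. For large $M$, the cost is therefore strongly convex with bounded Hessian.

By (13), $J$ has a local minimum in the interior of $\mathcal U$ whose value exceeds $J(\theta_-)$. ∎

### C.2 Proof of Theorem 5.2

We use Pisier's $K$-convexity estimate [Pis89, Chapter 2]. Let $c$ be a squared norm on $\mathbb R^d$ with $d\ge2$, let $g$ be a standard Gaussian vector of any dimension, and let $Y$ be a square-integrable $\mathbb R^d$-valued function of $g$. Then, for a universal constant $C$,
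$$\mathbb E\,c\big(\mathbb E[Yg^\top]\,g\big)\le C_d\,\mathbb E\,c(Y),\qquad C_d=C\log^2d.$$
By Jensen's inequality, this remains true if $Y$ also depends on further randomness. We take $d=n+m$.

Fix a causal policy with finite average cost $\bar J$. Put $\Phi_{t,j}=\mathbb E[z_tw_{t-j}^\top]W^{-1}$ for $1\le j\le t$, and $\Phi_{t,j}=0$ for $j>t$. Pisier's estimate gives
$$\mathbb E\,c\Big(\sum_j\Phi_{t,j}w_{-j}\Big)\le C_d\,\mathbb E\,c(z_t).$$
Let a superscript $x$ denote the state block. The dynamics and causality imply
$$\Phi^x_{t+1,1}=I,\qquad\Phi^x_{t+1,j+1}=[A\;\,B]\,\Phi_{t,j}.$$
For $\gamma\in(0,1)$, define $\Phi_j(\gamma)=(1-\gamma)\sum_{t\ge0}\gamma^t\Phi_{t,j}$. Then
$$\Phi_1^x(\gamma)=\gamma I,\qquad\Phi^x_{j+1}(\gamma)=\gamma\,[A\;\,B]\,\Phi_j(\gamma). \tag{14}$$
The upper limit of Abel means is at most that of Cesàro means. Convexity therefore gives
$$\limsup_{\gamma\uparrow1}\ \mathbb E\,c\Big(\sum_j\Phi_j(\gamma)w_{-j}\Big)\le C_d\bar J.$$

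In particular, the sequences $\Phi(\gamma)$ are bounded in $\ell^2$ as $\gamma\uparrow1$. Let $\Phi$ be a weak limit point. It satisfies (14) with $\gamma=1$, so it defines a process $z\in\mathcal Z$. Continuous convex functionals are weakly lower semicontinuous, and hence $\mathcal J(z)\le C_d\bar J$. Theorem 3.1 gives $J^*\le C_d\bar J$. Taking the infimum over causal policies completes the proof. ∎
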